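# Minimax Rates for Functional Shortfall Regression: The Price of the Expectile Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** The conditional expected shortfall can be defined beyond the value at risk (VaR) or beyond an expectile. We determine how accurately each version can be estimated when the threshold is a rough function of a functional covariate. The data are independent, the response is bounded, its conditional density is bounded above and below, and its conditional distribution function is $b$-Hölder in the covariate, with $b\le1$. When balls of radius $h$ have probability of order $h^\tau$, the minimax rate for the average expectile shortfall is exactly
$$\omega_n=n^{-b/(2b+\tau)}(\ln n)^{-(b+\tau)/(2b+\tau)},$$
whereas for the average VaR shortfall it is $\omega_n^2+n^{-1/2}$. For uniformly disconnected designs, these rates remain optimal even if the shortfall is known to be constant. They are attained by an estimator that removes the bias of the exceedance indicator over several nested neighborhoods. For uniformly disconnected designs with exponentially small ball probabilities, we find the exact pointwise rates for every degree of smoothness of the conditional density.

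**Keywords:** expected shortfall; expectile regression; minimax rate; functional data; kNN estimator; moment matching

## 1. Introduction

A shortfall measure reports the mean loss beyond a threshold, and the usual threshold is the VaR. Alamari, Almulhim, Kaid and Laksaci [1] proposed using the conditional expectile instead. They gave an upper bound for a $k$-nearest neighbors (kNN) estimator with a functional covariate and reported numerical evidence in favor of the expectile. They also suggested single-index, partial and parametric models as further directions, expecting a faster rate from the first. This leaves two questions. Which shortfall can be estimated more accurately? And does a model for the shortfall remove the slow nonparametric rate?

The first component of our study is the VaR shortfall. Its nonparametric estimation goes back to [2,3], and the functional case to [4]. This shortfall is the minimum of an expected loss [5], so an error in the threshold affects it only at second order. This fact underlies the two-step methods of [6–8]; see [9] for a recent linear model of the shortfall alone. Two-step bounds give the parametric rate when the threshold is estimated at rate $n^{-1/4}$ [10]. For smooth functionals such as the conditional variance, that condition can be weakened [11–13]. We are not aware of a result deciding whether it can be weakened for the shortfall over Hölder classes.

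The second component is the expectile of Newey and Powell [14]. Expectile-based shortfalls were studied in [15,16], functional expectile regression in [17], and a semiparametric model in [18]. These works analyze particular estimators. They do not say how well the best estimator can do.

The third component is the estimation of nonsmooth functionals. Lepski, Nemirovski and Spokoiny [19] showed that the $L_1$ norm of a regression function can be estimated only logarithmically faster than the function itself. They combined unbiased estimation of an approximation with priors having equal moments, a method developed further in [20,21]. Unbiased estimation of entire functions also appears in [22]. We borrow both ideas. In [19,21], an approximation at one spatial scale gives the rate $(n\ln n)^{-b/(2b+1)}$, which is slower than the rate needed here. We therefore use about $\ln\ln n$ scales, with polynomial degrees that decrease geometrically. A related trade-off between order and resolution appears in [11].

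Our results concern bounded responses whose conditional density is bounded above and below and whose conditional distribution function is $b$-Hölder in the covariate.

1. For every design with ball probabilities of order $h^\tau$, the minimax rates for the two average shortfalls are $\omega_n$ and $\omega_n^2+n^{-1/2}$. The parametric rate is attainable for the VaR shortfall if and only if $\tau\le2b$, and never for the expectile shortfall.
2. If the design is also uniformly disconnected, we obtain the exact pointwise rates when the shortfall is smoother than the conditional law. For the expectile shortfall the rate stays $\omega_n$, even when the shortfall is constant. This is the optimized bound of [1] divided by a single factor $\ln n$.
3. For uniformly disconnected designs with exponentially small ball probabilities, the plain kNN estimator is optimal. A constant expectile shortfall is then harder to estimate than a constant VaR shortfall, for every finite smoothness of the density.

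Section 2 defines the estimator. Sections 3 and 4 treat polynomial and exponential small-ball probabilities. Section 5 compares the two thresholds, and Section 6 concludes. The lemmas are proved in Section 7.

## 2. Debiased Estimator of Shortfall Regression

Let $(A_1,B_1),\dots,(A_n,B_n)$ be independent copies of $(A,B)\in\mathcal F\times[0,1]$. Here $(\mathcal F,d)$ is a separable semi-metric space of diameter at most 1, and $d$ satisfies the triangle inequality. The law $\mu$ of $A$ is called the design, and $\mathbb B(a,h)$ is the closed ball of center $a$ and radius $h$.

Fix $p\in(0,1)$. The index $\kappa=1$ refers to the expectile and $\kappa=2$ to the VaR. Put
$$V_1(t,y)=(1-p)(t-y)_+-p(y-t)_+,\qquad V_2(t,y)=\mathbb 1_{\{y\le t\}}-p .$$
The threshold $\theta(a)$ is the zero of $t\mapsto r(t|a)=\mathbb E[V_\kappa(t,B)\mid A=a]$. The shortfall and the exceedance probability are
$$T_\kappa(a)=\mathbb E[B\mid B>\theta(a),A=a],\qquad \pi(a)=\mathbb P(B>\theta(a)\mid A=a).$$
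Thus $T_1$ and $T_2$ are the functions $CEA_p$ and $ESR_p$ of [1].

For a distribution function $G$ on $[0,1]$, we write $\theta(G)$, $\pi(G)$ and $T_\kappa(G)$ for the same quantities. To cover discrete laws, we set $T_1(G)=1$ if $\pi(G)=0$, and we use the formula
$$T_2(G)=1-\frac1{1-p}\int_0^1(G(t)-p)_+\,dt. \tag{1}$$

The estimator depends on the constants $b,\tau,C_0$ of Section 3, on a large constant $\Lambda$, and on a small constant $\delta\in(0,1]$. Let
$$H=\Big(\frac{\ln n}{n}\Big)^{1/(2b+\tau)},\qquad m=\delta\ln n,\qquad \rho=\frac{H^b}{m}=\frac{\omega_n}{\delta},\qquad J=\lceil\log_2m\rceil,$$
and, for $0\le j\le J$,
$$h_j=2^{-j/b}H,\qquad k_j=\Big\lfloor\frac{2^{-j}nh_j^\tau}{64C_0}\Big\rfloor,\qquad M_j=\lceil18\Lambda m2^{-j/2}\rceil .$$
Reserve half of the sample as an evaluation block. From the other half, take disjoint training blocks: two pilot blocks of size $\lfloor n/16\rfloor$ and, for each $j$, two level-$j$ blocks of size $\lfloor2^{-j}n/16\rfloor$. The $l$-th *hit* of a ball in a block is the $l$-th observation of the block whose covariate lies in the ball.

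**The exceedance indicator.** Fix $(a,t)\in\mathcal F\times[0,1]$. Let $B'_{j,l}$ be the response of the $l$-th hit of $\mathbb B(a,h_j)$ in the first level-$j$ block. For $j\ge1$, let $B''_{j,l}$ be the response of the $l$-th hit of $\mathbb B(a,h_{j-1})$ in the second. For $l\le k_j$, put
$$\zeta_{0,l}=\frac{V_\kappa(t,B'_{0,l})}{\rho},\qquad \zeta_{j,l}=\frac{V_\kappa(t,B'_{j,l})-V_\kappa(t,B''_{j,l})}{\rho}\quad(j\ge1).$$
Let $U_{j,D}$ be the average of $\prod_{l\in Q}\zeta_{j,l}$ over the subsets $Q\subset\{1,\dots,k_j\}$ of size $D$, with $U_{j,0}=1$.

Let $S$ be the distribution function whose density is proportional to $(\sin(u/4)/u)^4$. Its characteristic function vanishes outside $[-1,1]$. Fourier inversion and the decay of the density give
$$\sup_{D\ge0}\|S^{(D)}\|_\infty\le1,\qquad |S(u)-\mathbb 1_{\{u>0\}}|\le C(1+|u|)^{-3}. \tag{2}$$
Define
$$\Pi(a,t)=\sum_{D_0=0}^{M_0-1}\cdots\sum_{D_J=0}^{M_J-1}S^{(D_0+\dots+D_J)}(0)\prod_{j=0}^J\frac{U_{j,D_j}}{D_j!}.$$
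Let $\tilde r$ be the average of $V_\kappa(t,B_i)$ over the first $k_0$ hits of $\mathbb B(a,H)$ in the first pilot block. Our estimate of $\mathbb 1_{\{t>\theta(a)\}}$ is
$$W(a,t)=\begin{cases}\Pi(a,t)&\text{if }|\tilde r|\le\Lambda H^b,\\ \mathbb 1_{\{\tilde r>0\}}&\text{otherwise.}\end{cases}$$

**The shortfall.** As in [6,7], we form pseudo-responses. Let $\tilde G$ be the empirical distribution function of the responses of the first $k_0$ hits of $\mathbb B(a,H)$ in the second pilot block. Put $\tilde T(a)=T_1(\tilde G)$ and $\tilde\pi(a)=\max(\pi(\tilde G),\pi_0)$, where $\pi_0=(1-p)/(4L)$ and $L$ is the density bound of Section 3. Set
$$Y_1(a,y)=\tilde T(a)+\frac{y-\tilde T(a)}{\tilde\pi(a)}\,W(a,y),\qquad Y_2(a,y)=1-\frac1{1-p}\int_0^1V_2(t,y)W(a,t)\,dt .$$

For $h\in[H,1]$, the estimator $\widehat T_\kappa(a,h)$ is the average of $Y_\kappa(A_i,B_i)$ over the first $\lfloor nh^\tau/(64C_0)\rfloor$ hits of $\mathbb B(a,h)$ in the evaluation block, truncated to $[0,1]$. It is set to 0 if a required hit is missing.

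## 3. Convergence under Polynomial Small-Ball Probabilities

We write $c,C$ for positive constants that depend only on $p$ and on the constants in the hypotheses. The norm $\|\cdot\|_2$ is the root mean square of a random variable, and $n$ is always large enough. Fix $b\in(0,1]$, $\tau>0$, $s\ge0$, $\beta\in(b,\infty]$ and $L,C_0>1$.

**(H1)** $C_0^{-1}h^\tau\le\mu(\mathbb B(a,h))\le C_0h^\tau$ for all $a\in\mathcal F$ and $h\in(0,1]$.

**(H2)** Given $A=a$, the response has a density on $[0,1]$ with $1/L\le f(\cdot|a)\le L$. If $s>0$, its Hölder norm also satisfies $\|f(\cdot|a)\|_{C^s}\le L$.

**(H3)** The conditional distribution functions satisfy $\|F(\cdot|a)-F(\cdot|a')\|_\infty\le L\,d(a,a')^b$.

**(H4)** $|T_\kappa(a)-T_\kappa(a')|\le L\,d(a,a')^\beta$. For $\beta=\infty$, this means that $T_\kappa$ is constant.

**(H5)** The design is *uniformly disconnected*: for each $h\in(0,1]$, the space has a finite measurable partition into cells of diameter at most $C_0h$ and at mutual distance at least $h$.

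*Comments on the hypotheses.* Condition (H1) is a uniform version of the fractal-type condition of functional data analysis [23]. Conditions (H2) with $s=0$ and (H3) imply hypothesis (P3) of [1], which is likewise Lipschitz in the threshold and Hölder in the covariate.

Condition (H5) is used only in pointwise lower bounds. Designs with gaps play the same role in [13,24]. For an example, take
$$A=\sum_{j\ge1}\lambda_j\xi_j\varphi_j, \tag{3}$$
where the $\xi_j$ are independent Bernoulli$(1/2)$ variables and the $\varphi_j$ are tent functions of height 1 with disjoint supports. Let $\mathcal F$ be the set of these curves, with the uniform distance. This distance is an ultrametric, so (H5) holds, and $\lambda_j=2^{-j/\tau}$ gives (H1).

For a fixed design and a fixed $a_0\in\mathcal F$, define
$$\mathcal R^{\rm av}_\kappa(s)=\inf_{\widehat T}\sup_{\rm(H2),(H3)}\|\widehat T-\mathbb E\,T_\kappa(A)\|_2,\qquad \mathcal R^{\rm pt}_\kappa(s,\beta)=\inf_{\widehat T}\sup_{\rm(H2)\text{–}(H4)}\|\widehat T-T_\kappa(a_0)\|_2 .$$
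The infima range over all estimators, including those that know $\mu$. The estimator of Section 2 uses only the constants in (H1).

**Theorem 1.** *Under (H1),*
$$\mathcal R_1^{\rm av}(0)\asymp\omega_n,\qquad \mathcal R_2^{\rm av}(0)\asymp\omega_n^2+n^{-1/2}.$$
*For suitable $\Lambda$ and $\delta$, these rates are attained by $\widehat T_\kappa(a_0,1)$. Moreover, $\mathcal R^{\rm av}_\kappa(s)\ge c\,\omega_n^{\kappa+s}$ for every $s\ge0$.*

**Theorem 2.** *Under (H1), for $b<\beta\le\infty$,*
$$\mathcal R_1^{\rm pt}(0,\beta)\le C\omega_n,\qquad \mathcal R_2^{\rm pt}(0,\beta)\le C\big(\omega_n^2+n^{-\beta/(2\beta+\tau)}\big),$$
*where $\beta/(2\beta+\tau)=1/2$ if $\beta=\infty$. If (H5) also holds, both bounds are of the exact order, and $\mathcal R_\kappa^{\rm pt}(s,\infty)\ge c\,\omega_n^{\kappa+s}$ for every $s\ge0$.*

Both theorems follow from the next five lemmas.

**Lemma 1.** *Let $F$ have a density satisfying (H2), and let $G$ be any distribution function on $[0,1]$. Then $|T_\kappa(G)-T_\kappa(F)|\le C\|G-F\|_\infty$. For $\kappa=1$, the same bound holds for $\theta$ and $\pi$, and $\pi(F)\ge\pi_0$.*

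In Lemma 2, each block is extended to an infinite independent sequence, so that no hit is missing.

**Lemma 2.** *Assume (H1)–(H3). There are constants $\Lambda,\delta_0,C_1$ such that, for $\delta\le\delta_0$ and all $(a,t)$,*
$$|\mathbb EW(a,t)-\mathbb 1_{\{t>\theta(a)\}}|\le C\Big(1+\frac{|t-\theta(a)|}{\rho}\Big)^{-3}, \tag{4}$$
$$\|W(a,t)-\mathbb 1_{\{t>\theta(a)\}}\|_2\le n^{C_1\delta}\,\mathbb 1_{\{|t-\theta(a)|\le CH^b\}}+Cn^{-3}. \tag{5}$$

**Lemma 3.** *Assume (H1)–(H3). For $\Lambda$ as in Lemma 2, $\delta$ small enough and $h\in[H,1]$,*
$$\big\|\widehat T_\kappa(a,h)-\mathbb E[T_\kappa(A)\mid A\in\mathbb B(a,h)]\big\|_2\le C\Big(\rho^\kappa+\frac1{\sqrt{nh^\tau}}+n^{C_1\delta}H^{\kappa b}(H/h)^{\tau/2}\Big).$$

Let $t_0$ and $T_0=(1+t_0)/2$ be the threshold and the shortfall of the uniform law on $[0,1]$.

**Lemma 4.** *Assume (H1). There are $\Delta\ge c\,\omega_n^{\kappa+s}$ and two priors on the laws satisfying (H2) and (H3) such that:*

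*(i) the two resulting laws of the sample are at total variation distance at most $2/n$;*

*(ii) under the first prior, $T_\kappa\equiv T_0$;*

*(iii) under the second, $T_\kappa\ge T_0$ everywhere and $\mathbb E\,T_\kappa(A)\ge T_0+c\Delta$.*

*Under (H5), the priors can be chosen so that $T_\kappa\equiv T_0+\Delta$ under the second.*

**Lemma 5.** *There is a smooth function $g$ with integral zero such that the shortfall of the density $1+ug$ is a smooth function of $u$ near 0, with a nonzero derivative at 0.*

**Proof of Theorems 1 and 2.** For the upper bounds, apply Lemma 3. Take $h=1$ in Theorem 1 or if $\beta=\infty$, and $h=n^{-1/(2\beta+\tau)}$ otherwise. Since $\beta>b$, we have $(H/h)^{\tau/2}\le n^{-c}$. Fix $\delta$ with $C_1\delta<c$. The last term of Lemma 3 is then $o(\omega_n^\kappa)$.

Under (H4), the average of $T_\kappa$ over $\mathbb B(a_0,h)$ differs from $T_\kappa(a_0)$ by at most $Lh^\beta$, and by zero if $\beta=\infty$. Finally, $n^{-\beta/(2\beta+\tau)}=o(\omega_n)$ for every $\beta\in(b,\infty]$, so this term can be dropped when $\kappa=1$.

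For the lower bounds, we use Le Cam's argument [25]. Suppose that two priors give sample laws at total variation distance at most $1/2$. If the target is at most $x$ under one and at least $x+\Delta$ under the other, the minimax risk is at least $\Delta/4$. Lemma 4 therefore gives all the bounds $c\,\omega_n^{\kappa+s}$, since constant shortfalls satisfy (H4) for every $\beta$.

To obtain $n^{-1/2}$, compare the densities $1$ and $1+\varepsilon_0n^{-1/2}g$, which do not depend on $a$. To obtain $n^{-\beta/(2\beta+\tau)}$ under (H5), let $h=n^{-1/(2\beta+\tau)}$, let $E$ be the cell of $a_0$ at scale $h$, and compare $1$ with $1+\varepsilon_0h^\beta\mathbb 1_E(a)g$. For a small constant $\varepsilon_0$, these laws satisfy (H2)–(H4). In each case the Kullback–Leibler divergence between the samples is at most $C\varepsilon_0^2$. Lemma 5 and Pinsker's inequality complete the proof. $\square$

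## 4. Convergence under Exponential Small-Ball Probabilities

In infinite dimension, (H1) is typically replaced by the following condition, with $\gamma>0$.

**(H1′)** $\exp(-C_0h^{-\gamma})\le\mu(\mathbb B(a,h))\le\exp(-h^{-\gamma}/C_0)$ for all $a\in\mathcal F$ and $h\in(0,1/2]$.

The process (3) with $\lambda_j=j^{-1/\gamma}$ satisfies (H1′) and (H5).

Let $\widehat F$ be the empirical distribution function of the responses of the $k=\lceil\sqrt n\,\rceil$ nearest neighbors of $a_0$, with ties broken by index. Then $T_1(\widehat F)$ is the estimator (2) of [1] with the uniform kernel, divided by the local exceedance frequency. This division is needed for the estimator to target a conditional mean. Put
$$\ell_n=(\ln n)^{-1/\gamma},\qquad \nu_1=2-\frac1{1+s},\qquad \nu_2=2 .$$

**Theorem 3.** *Under (H1′) and (H5), for every $s\ge0$ and $b<\beta\le\infty$,*
$$\mathcal R_\kappa^{\rm pt}(s,\beta)\asymp\ell_n^{\min(\beta,\;b\nu_\kappa)}.$$
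*The upper bound is attained by $T_\kappa(\widehat F)$. Of the design, it requires only the left inequality of (H1′) at $a_0$.*

The proof rests on two lemmas about mixtures.

**Lemma 6.** *Let $F_1,\dots,F_k$ have densities satisfying (H2), with $\|F_i-F_j\|_\infty\le\varepsilon\le1$. If $\bar F$ is their average, then*
$$\Big|T_\kappa(\bar F)-\frac1k\sum_{i=1}^kT_\kappa(F_i)\Big|\le C\varepsilon^{\nu_\kappa}.$$

**Lemma 7.** *For small $\varepsilon>0$, there are densities $f^0_\pm,f^1_\pm$ satisfying (H2), with distribution functions within $C\varepsilon$ of the uniform one, such that $f^0_++f^0_-=f^1_++f^1_-$. Both $f^0_\pm$ have shortfall $T_0$, and both $f^1_\pm$ have shortfall $T_0+\Delta$, where $\Delta\ge c\,\varepsilon^{\nu_\kappa}$.*

**Proof of Theorem 3.** A ball $\mathbb B(a_0,C\ell_n)$ has mass at least $n^{-1/4}$. It therefore contains the $k$ neighbors, except with probability at most $e^{-c\sqrt n}$. Condition on the covariates, and let $\bar F$ be the average conditional distribution function of the neighbors. Hoeffding's inequality on a grid of mesh $1/k$ bounds the conditional mean of $\|\widehat F-\bar F\|_\infty^2$ by $C(\ln k)/k$. Lemma 1, Lemma 6 with $\varepsilon=C\ell_n^b$, and (H4) give the upper bound.

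For the lower bound, take the cells of (H5) at a scale $h=c\ell_n$, with $c$ so small that each cell has mass at most $n^{-3}$. Give the cells independent fair signs, and apply Lemma 7 with $\varepsilon$ a small multiple of $h^b$. Under prior $i\in\{0,1\}$, a cell receives the density $f^i_+$ or $f^i_-$ according to its sign. Conditions (H2) and (H3) hold, and the shortfall is constant.

With probability at least $1-1/n$, no cell contains two observations. On this event the two sample laws coincide. Le Cam's argument gives the bound $c\,\ell_n^{b\nu_\kappa}$.

If $\beta<\infty$, also compare $1$ with $1+\varepsilon_0h^\beta\mathbb 1_E(a)g$, where $E$ is the cell of $a_0$. This cell contains no observation with probability at least $1-n^{-2}$, which gives the bound $c\,\ell_n^\beta$. $\square$

## 5. Comparison of the Two Thresholds

Table 1 collects the minimax rates under (H2) and (H3).

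**Table 1.** Exact minimax rates.

| Target | Conditions | Expectile threshold | VaR threshold |
|---|---|---|---|
| Average shortfall | (H1), $s=0$ | $\omega_n$ | $\omega_n^2+n^{-1/2}$ |
| Constant shortfall | (H1), (H5), $s=0$ | $\omega_n$ | $\omega_n^2+n^{-1/2}$ |
| $\beta$-Hölder shortfall at $a_0$, $\beta>b$ | (H1), (H5), $s=0$ | $\omega_n$ | $\omega_n^2+n^{-\beta/(2\beta+\tau)}$ |
| Constant shortfall | (H1′), (H5), $s\ge0$ | $\ell_n^{\,b(2-1/(1+s))}$ | $\ell_n^{\,2b}$ |

**Corollary 1.** *Assume (H1), and consider the laws satisfying (H2) with $s=0$ and (H3).*

*(i) The average VaR shortfall can be estimated at rate $n^{-1/2}$ if and only if $\tau\le2b$. The average expectile shortfall never can.*

*(ii) Under (H5), restricting $T_1$ to a class of functions that contains the constants leaves a pointwise minimax risk of at least $c\,\omega_n$.*

*(iii) For a small constant $c$, every test of $T_\kappa\equiv T_0$ against $\mathbb E\,T_\kappa(A)\ge T_0+c\,\omega_n^\kappa$ has worst-case error probabilities whose sum is at least $1-2/n$.*

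These statements follow from Theorem 1, Theorem 2 and Lemma 4, respectively.

The condition $\tau\le2b$ says that the regression rate $n^{-b/(2b+\tau)}$ is at most $n^{-1/4}$. Part (i) thus shows that the usual two-step condition is necessary in this model.

Part (ii) covers linear, partially linear and single-index models with an intercept. To gain a power of $n$ over all designs satisfying (H1), one must also restrict the threshold or the conditional density.

The gap between the thresholds survives moderate smoothness of the density. If $s<1$ and $\tau>2sb$, the lower bound $\omega_n^{1+s}$ for the average expectile shortfall exceeds the upper bound $\omega_n^2+n^{-1/2}$ for the average VaR shortfall by a power of $n$.

## 6. Conclusions and Prospects

In the models above, we have found the minimax rates of both shortfall regressions, including their logarithmic factors. The uncertainty in the threshold enters the VaR shortfall through $\omega_n^2$. Without smoothness of the density, it enters the expectile shortfall through $\omega_n$, whatever the estimator. This is a comparison of statistical difficulty, and it does not rank the two measures by economic merit.

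Three questions remain open.

- The pointwise lower bounds use (H5). For a fixed connected design, we prove optimality only for the average shortfall.
- Under (H1) with $s>0$, we prove the lower bound $\omega_n^{\kappa+s}$ but no matching upper bound.
- The estimator of Section 2 uses the constants of the hypotheses and is built for asymptotic optimality. An adaptive version, and an extension to dependent or heavy-tailed losses, would be needed in practice.

## 7. Proofs of the Intermediate Results

We have $r(t|a)=(1-p)\int_0^tF(y|a)\,dy-p\int_t^1(1-F(y|a))\,dy$ for $\kappa=1$, and $r(t|a)=F(t|a)-p$ for $\kappa=2$. Under (H2) and (H3), the function $r(\cdot|a)$ is therefore increasing, and for $t\in[0,1]$,
$$c|t-\theta(a)|\le|r(t|a)|\le C|t-\theta(a)|,\qquad |r(t|a)-r(t|a')|\le L\,d(a,a')^b. \tag{6}$$
Also, $V_\kappa(t,\cdot)$ takes its values in an interval of length at most 1.

**Proof of Lemma 1.** For $\kappa=2$, use (1). For $\kappa=1$, let $\varepsilon=\|G-F\|_\infty$. The functions $r$ associated with $F$ and $G$ differ by at most $\varepsilon$, so $|\theta(G)-\theta(F)|\le C\varepsilon$.

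Integration by parts and the density bound then show that the values of $\mathbb P(B>\theta)$ under the two laws differ by at most $C\varepsilon$. The same holds for $\mathbb E[B\mathbb 1_{\{B>\theta\}}]$. Under $F$, the expectile equation gives
$$\pi(F)\ge\mathbb E(B-\theta)_+=(1-p)\,\mathbb E|B-\theta|\ge\frac{1-p}{4L}.$$
The bound on the ratio $T_1$ follows when $C\varepsilon\le\pi_0/2$. Otherwise it is trivial, since $T_1\in[0,1]$. $\square$

**Proof of Lemma 2.** Fix $(a,t)$. Write $r=r(t|a)$, $\iota=\mathbb 1_{\{r>0\}}=\mathbb 1_{\{t>\theta(a)\}}$ and
$$r_j=\mathbb E[V_\kappa(t,B)\mid A\in\mathbb B(a,h_j)].$$
By (6), $|r_j-r|\le L2^{-j}H^b$. At level $j$, the variables $\zeta_{j,l}$ are independent and identically distributed, with variance $\sigma_j^2\le\rho^{-2}$ and mean
$$x_0=\frac{r_0}\rho,\qquad x_j=\frac{r_j-r_{j-1}}\rho\quad(j\ge1).$$
Hence $|x_j|\le3Lm2^{-j}$ for $j\ge1$, and $x_0+\dots+x_J=r_J/\rho$. The levels and the pilot are independent. Each $k_j$ is at least $n^c$, so $M_j\le k_j$.

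*Step 1: the pilot.* Since $k_0H^{2b}\ge c\ln n$, Hoeffding's inequality gives
$$\mathbb P(|\tilde r-r|\ge uH^b)\le2n^{-c_1u^2}\qquad(u\ge2L). \tag{7}$$
Fix $\Lambda\ge2L$ such that $c_1z^2/8\ge z+4$ for all $z\ge2\Lambda$. Then $c_1\Lambda^2\ge3$. Neither $\Lambda$ nor the constants below depend on $\delta$.

*Step 2: the second moment of $\Pi$.* We have $\mathbb EU_{j,D}=x_j^D$. Expanding in the orthogonal products of the centered variables $\zeta_{j,l}-x_j$ gives
$$\mathbb EU_{j,D}^2=\sum_{i=0}^D\binom Di^2\binom{k_j}i^{-1}x_j^{2(D-i)}\sigma_j^{2i}\le\Big(x_j^2+\frac{D}{k_j\rho^2}\Big)^D,$$
because $\binom Di/\binom{k_j}i\le(D/k_j)^i$. Put $y_j=|x_j|+(M_j/(k_j\rho^2))^{1/2}$. By (2), Minkowski's inequality and independence,
$$\|\Pi\|_2\le\prod_{j=0}^J\ \sum_{D<M_j}\frac{y_j^D}{D!}.$$

Since $nH^{2b+\tau}=\ln n\ge m$, we have $1/(k_j\rho^2)\le Cm2^{j(1+\tau/b)}$. The factor $j=0$ is therefore at most $e^{y_0}\le e^{|x_0|+Cm}$. For $j\ge1$, we have $y_j/M_j\le C2^{j(1+\tau/(2b))}$, so
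$$\sum_{D<M_j}\frac{y_j^D}{D!}\le\big(e\max(1,y_j/M_j)\big)^{M_j}\le e^{CjM_j}.$$
The degrees decrease geometrically, so $\sum_{j\le J}jM_j\le Cm$. Consequently,
$$\|\Pi\|_2\le\exp(|x_0|+C_2m). \tag{8}$$
Choose $\delta_0\le1$ with $(L+C_2)\delta_0\le1$, and put $z=|r|/H^b$.

*Step 3: far from the threshold.* Suppose that $z>2\Lambda$. Then $W=\iota$ unless $|\tilde r-r|\ge zH^b/2$. Also $|x_0|\le(z+L)m$. By (7), (8) and the independence of the pilot,
$$\|W-\iota\|_2\le\sqrt2\,n^{-c_1z^2/8}(1+n^{z+1})\le Cn^{-3}.$$
This gives (5). It also gives (4), because $\rho\ge1/n$.

*Step 4: near the threshold.* Suppose that $z\le2\Lambda$. Then $|t-\theta(a)|\le CH^b$ by (6), and $|x_j|\le3\Lambda m2^{-j}$ for all $j\ge0$. Inequality (5) follows from (8).

For the bias, consider the space of smooth functions $G$ on $\mathbb R$ with finite norm $\sup_{D\ge0}\|G^{(D)}\|_\infty$. Translations have norm 1 on this space. Let
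$$\mathcal T_jG=\sum_{D<M_j}\frac{x_j^D}{D!}\,G^{(D)} .$$
By Taylor's formula, the operator $\mathcal T_j$ differs in norm from translation by $x_j$ by at most
$$\frac{|x_j|^{M_j}}{M_j!}\le\Big(\frac{e|x_j|}{M_j}\Big)^{M_j}\le2^{-M_j}\le2^{-\sqrt m}.$$
Now $\mathbb E\Pi=(\mathcal T_0\cdots\mathcal T_JS)(0)$, and $S$ has norm at most 1. Hence
$$|\mathbb E\Pi-S(r_J/\rho)|\le(1+2^{-\sqrt m})^{J+1}-1\le Cm^{-3}\le C(1+|r|/\rho)^{-3},$$
where the last step uses $|r|/\rho\le2\Lambda m$.

Since $|r_J-r|\le L\rho$, inequality (2) also gives $|S(r_J/\rho)-\iota|\le C(1+|r|/\rho)^{-3}$. Finally, if $|\tilde r|>\Lambda H^b$ and $\mathbb 1_{\{\tilde r>0\}}\ne\iota$, then $|\tilde r-r|\ge\Lambda H^b$. By (7) and the independence of the pilot,
$$|\mathbb EW-\iota|\le|\mathbb E\Pi-\iota|+2n^{-3}.$$
Together with (6), this proves (4). $\square$

**Proof of Lemma 3.** Whenever the estimator requires hits of a ball, their expected number is at least twice the number required, and the latter is at least $n^c$. Condition on the evaluation covariates when counting training hits. Chernoff's inequality and a union bound then show that some hit is missing with probability at most $e^{-n^{c'}}$. Since the estimator lies in $[0,1]$, we may work with the infinite blocks. We may also ignore the truncation, which only reduces the error.

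Define the random function
$$R(a')=\int_0^1Y_\kappa(a',y)f(y|a')\,dy-T_\kappa(a').$$
For $\kappa=2$, formula (1) gives
$$R(a')=-\frac1{1-p}\int_0^1r(t|a')\big(W(a',t)-\mathbb 1_{\{t>\theta(a')\}}\big)dt .$$
For $\kappa=1$, omitting the argument $a'$,
$$R=(\tilde T-T_1)\Big(1-\frac\pi{\tilde\pi}\Big)+\int_0^1\frac{y-\tilde T}{\tilde\pi}\big(W(y)-\mathbb 1_{\{y>\theta\}}\big)f(y)\,dy .$$

By Lemma 1, (H3) and the Dvoretzky–Kiefer–Wolfowitz inequality, $\|\tilde T-T_1\|_2+\|\tilde\pi-\pi\|_2\le CH^b$. The first term therefore has mean $O(H^{2b})=o(\rho)$ and root mean square $O(H^b)$. In the second term, the factor $(y-\tilde T)/\tilde\pi$ is bounded and independent of $W$.

Integrating (4) and (5), and using (6), we obtain in both cases
$$|\mathbb ER(a')|\le C\rho^\kappa,\qquad\|R(a')\|_2\le Cn^{C_1\delta}H^{\kappa b}. \tag{9}$$
If $\delta$ is so small that $n^{2C_1\delta}H^b\le1$, then (5) also gives
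$$\mathbb E\int_0^1Y_\kappa(a',y)^2f(y|a')\,dy\le C. \tag{10}$$

Let $E=\mathbb B(a,h)$ and $Z=\mu(E)^{-1}\int_ER\,d\mu$. Given the training blocks, the estimator is an average of independent variables with mean $\mathbb E[T_\kappa(A)\mid A\in E]+Z$. By (10), its expected conditional variance is at most $C/(nh^\tau)$.

The variable $R(a')$ depends only on the sequences of hits of $\mathbb B(a',H)$. In an infinite independent sample, the sequences of hits of two disjoint sets are independent. Thus $R(a')$ and $R(a'')$ are independent when $d(a',a'')>2H$. By (9) and (H1),
$$|\mathbb EZ|\le C\rho^\kappa,\qquad\operatorname{Var}Z\le Cn^{2C_1\delta}H^{2\kappa b}(H/h)^\tau .$$
The lemma follows. $\square$

**A family of densities.** Lemmas 4, 5 and 7 use a family in which the threshold moves while the shortfall is prescribed exactly.

Fix a closed interval $I\subset(0,T_0)$ centered at $t_0$. Choose smooth functions $g_0,g_1,g_2$ that vanish on $I$ and have integral zero, such that the vectors
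$$\Big(\int_{t_0}^1g_i,\ \int_{t_0}^1yg_i,\ \int_0^1yg_i\Big),\qquad i=0,1,2,$$
form the standard basis of $\mathbb R^3$. This is possible because $1$, $\mathbb 1_{\{y>t_0\}}$, $y\mathbb 1_{\{y>t_0\}}$ and $y$ are linearly independent on $(0,1)\setminus I$. Put
$$u_0(t)=t-t_0,\qquad u_1(t)=(1-t_0)(T_0-t)-\tfrac12(1-t)^2+t(t-t_0).$$
Let $u_2=0$ if $\kappa=2$. If $\kappa=1$, let
$$u_2(t)=t-\tfrac12-\tfrac{2p-1}{1-p}(1-t_0)(T_0-t).$$
These polynomials have degree at most 2 and vanish at $t_0$. For $u_2$ with $\kappa=1$, this is the expectile equation of the uniform law.

For $t\in I$ and a smooth function $\Phi$ supported inside $I$, set
$$f[t,\Phi]=1+\Phi''+\sum_{i=0}^2u_i(t)g_i .$$
This function has integral 1. When it is positive, a variable $B$ with this density satisfies
$$\mathbb P(B>t)=1-t_0-\Phi'(t),\qquad\mathbb E(B-t)_+=(1-t_0)(T_0-t)+\Phi(t),\qquad\mathbb EB=\tfrac12+u_2(t).$$
The expectile equation is $(1-p)(t-\mathbb EB)=(2p-1)\mathbb E(B-t)_+$. For the VaR, $t_0=p$. We deduce the following.

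**(F1)** If $\kappa=1$ and $\Phi(t)=0$, the threshold is $t$ and the shortfall is
$$t+\frac{(1-t_0)(T_0-t)}{1-t_0-\Phi'(t)}.$$
It increases with $\Phi'(t)$. It equals $T_0$ when $\Phi'(t)=0$, and $T_0+\Delta$ when
$$\Phi'(t)=\alpha(t):=\frac{(1-t_0)\Delta}{T_0+\Delta-t}.$$

**(F2)** If $\kappa=2$ and $\Phi'(t)=0$, the threshold is $t$ and the shortfall is $T_0+\Phi(t)/(1-p)$.

In particular, $f[t,0]$ has shortfall $T_0$ for every $t$ near $t_0$.

**Proof of Lemma 4.** *Step 1: alternating shortfalls.* Let $\varepsilon_0$ be a small constant, and put
$$N=\lceil12\ln n\rceil,\qquad\eta=\frac{\varepsilon_0H^b}N,\qquad\Delta=\varepsilon_0\eta^{\kappa+s},\qquad t_l=t_0+l\eta\quad(0\le l\le N).$$
Thus $\eta\asymp\omega_n$. Let $\chi$ be smooth, supported in $(-1/2,1/2)$, and equal to 1 on $[-1/4,1/4]$. Define
$$\Phi(y)=\sum_{l\text{ odd}}\alpha_l\,(y-t_l)^{2-\kappa}\,\chi\Big(\frac{y-t_l}\eta\Big),$$
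where $\alpha_l=\alpha(t_l)$ if $\kappa=1$ and $\alpha_l=(1-p)\Delta$ if $\kappa=2$.

The summands have disjoint supports, so $\|\Phi^{(j)}\|_\infty\le C_j\varepsilon_0\eta^{2+s-j}$ for every $j$. Hence $\|\Phi'\|_\infty\le C\varepsilon_0\eta$, and both the supremum norm and the $C^s$ norm of $\Phi''$ are at most $C\varepsilon_0$.

Let $v\in[0,1]$. By (F1) and (F2), the shortfall of $f[t_l,v\Phi]$ equals $T_0$ for even $l$. For odd $l$, it is at least $T_0$, and it equals $T_0+\Delta$ if $v=1$.

*Step 2: dependence on the covariate.* Take a maximal family of points $a_q$ at mutual distance greater than $6H$. By (H1), their number is of order $H^{-\tau}$. Choose $1/H$-Lipschitz functions $v_q,w_q$ with values in $[0,1]$ such that:

- $v_q=1$ on $\mathbb B(a_q,H)$ and $v_q=0$ outside $\mathbb B(a_q,2H)$;
- $w_q=1$ on $\mathbb B(a_q,2H)$ and $w_q=0$ outside $\mathbb B(a_q,3H)$.

Under (H5), take instead $v_q=w_q$ to be the indicators of the cells at scale $H$. These are also $1/H$-Lipschitz. In both cases the sets $\{w_q>0\}$ are disjoint, each has mass at most $CH^\tau$, and there are at most $CH^{-\tau}\le n$ of them.

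Given integers $l_q\in\{0,\dots,N\}$, define
$$t(a)=t_0+\eta\sum_ql_qw_q(a),\qquad v(a)=\sum_qv_q(a),\qquad f(\cdot|a)=f[t(a),v(a)\Phi].$$
For small $\varepsilon_0$, condition (H2) holds. So does (H3), because $b\le1$ and
$$\|F(\cdot|a)-F(\cdot|a')\|_\infty\le C\varepsilon_0H^b\min\big(1,d(a,a')/H\big).$$

Under the first prior, the $l_q$ are independent and take each even value $l$ with probability $2^{1-N}\binom Nl$. Under the second, they take the odd values, with the same formula. Wherever $v_q>0$, we have $t(a)=t_{l_q}$. Wherever $v=0$, the shortfall is $T_0$. The set $\{v=1\}$ has mass at least $c$, and under (H5) it is the whole space. This proves (ii), (iii) and the last assertion.

*Step 3: the distance between the sample laws.* The even and odd distributions give the same mean to every polynomial of degree less than $N$, because its $N$-th finite difference vanishes.

Condition on the covariates. As reference measure, let the responses be independent with densities $f_i^*=1+v(A_i)\Phi''\ge1/2$. Suppose that $n_q$ covariates lie in $\{w_q>0\}$. Their likelihood ratio is $\prod_i(1+X_i(l_q))$, where
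$$X_i(l)=\frac1{f_i^*(B_i)}\sum_{j=0}^2u_j\big(t_0+\eta\,l\,w_q(A_i)\big)\,g_j(B_i).$$
Each $X_i(l)$ has mean zero under the reference measure and is a polynomial in $l$ of degree at most 2. It is bounded by $x=C\varepsilon_0H^b$.

Expand the product over the subsets $Q$ of these $n_q$ indices, and subtract the two prior means. The terms with $2|Q|<N$ cancel. The remaining terms are orthogonal under the reference measure, and each is bounded by $2x^{|Q|}$. The squared $L_2$ norm of the difference is therefore at most
$$4\sum_{j\ge N/2}\binom{n_q}jx^{2j}\le4e^{-N/2}(1+ex^2)^{n_q}.$$
Its $L_1$ norm is then at most $2n^{-3}(1+ex^2)^{n_q}$.

The count $n_q$ is binomial with mean at most $CnH^\tau$. For small $\varepsilon_0$,
$$\mathbb E(1+ex^2)^{n_q}\le\exp(C\varepsilon_0^2nH^{2b+\tau})\le n .$$
Given the covariates, the groups are independent under each prior, and the responses outside them have the same law under both priors. Summing over the at most $n$ groups proves (i). $\square$

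**Proof of Lemma 5.** For $\kappa=2$, take $g=g_1$. The threshold stays at $t_0$, and the shortfall is $T_0+u/(1-p)$.

For $\kappa=1$, take $g=g_0+t_0g_1$. This changes neither $\mathbb EB$ nor $\mathbb E(B-t_0)_+$, so the threshold stays at $t_0$. The shortfall is $t_0+(1-t_0)^2/(2(1-t_0+u))$. $\square$

**Proof of Lemma 6.** Write $\theta_i,\pi_i,T_i$ for the quantities attached to $F_i$, and $\bar\theta,\bar\pi,\bar T$ for those attached to $\bar F$. We have $|\theta_i-\bar\theta|\le C\varepsilon$, by Lemma 1 if $\kappa=1$ and by the lower density bound if $\kappa=2$.

For $\kappa=2$, the function $t\mapsto t+\mathbb E_{F_i}(B-t)_+/(1-p)$ takes its minimum $T_i$ at $\theta_i$ [5]. Its derivative is Lipschitz, so its value at $\bar\theta$ is $T_i+O(\varepsilon^2)$. These values average to $\bar T$, which proves the claim.

For $\kappa=1$ and $s=0$, the claim follows from Lemma 1. Suppose that $s>0$. The function $r_i$ attached to $F_i$ has derivative $(1-p)F_i+p(1-F_i)$. Hence
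$$0=r_i(\theta_i)=r_i(\bar\theta)+\bar r'(\bar\theta)(\theta_i-\bar\theta)+O(\varepsilon^2).$$
Since the $r_i(\bar\theta)$ average to zero, the average of $\theta_i-\bar\theta$ is $O(\varepsilon^2)$.

The interpolation inequality between $C^0$ and $C^{1+s}$, applied to $F_i-\bar F$, gives $\|f_i-\bar f\|_\infty\le C\varepsilon^{s/(1+s)}$. It follows that $|f_i(y)-\bar f(\bar\theta)|\le C\varepsilon^{s/(1+s)}$ for $y$ between $\bar\theta$ and $\theta_i$. Therefore
$$\pi_i(T_i-\bar T)=\int_{\theta_i}^1(y-\bar T)f_i=\int_{\bar\theta}^1(y-\bar T)f_i-(\bar\theta-\bar T)\bar f(\bar\theta)(\theta_i-\bar\theta)+O(\varepsilon^{\nu_1}).$$
The first term on the right averages to zero, and the second to $O(\varepsilon^2)$. By Lemma 1, the left side equals $\bar\pi(T_i-\bar T)+O(\varepsilon^2)$, with $\bar\pi\ge\pi_0$. Averaging over $i$ completes the proof. $\square$

**Proof of Lemma 7.** Let $t_\pm=t_0\pm\varepsilon$ and $f_\pm^0=f[t_\pm,0]$. Both densities have shortfall $T_0$.

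For $\kappa=2$, let both $f^1_\pm$ equal $(f^0_++f^0_-)/2=1+\varepsilon^2g_1/2$. Their shortfall is $T_0+\varepsilon^2/(2(1-p))$.

For $\kappa=1$, put $\sigma=4\varepsilon^{1/(1+s)}$ and $\Delta=\varepsilon_0\varepsilon\sigma^s\asymp\varepsilon^{\nu_1}$. With $\chi$ as in the proof of Lemma 4, define
$$\Phi(y)=\frac{(y-t_+)(y-t_-)}{2\varepsilon}\,\alpha(y)\,\chi\Big(\frac{y-t_0}\sigma\Big),\qquad f^1_\pm=f[t_\pm,\pm\Phi].$$
Then $f^1_++f^1_-=f^0_++f^0_-$. Since $\Phi(t_\pm)=0$ and $\pm\Phi'(t_\pm)=\alpha(t_\pm)$, property (F1) shows that both $f^1_\pm$ have shortfall $T_0+\Delta$.

Finally,
$$\|\Phi^{(j)}\|_\infty\le C_j(\Delta/\varepsilon)\sigma^{2-j}=C_j\varepsilon_0\sigma^{2+s-j}.$$
This gives (H2) for small $\varepsilon_0$. With $j=1$, it also shows that the distribution functions are within $C\varepsilon$ of the uniform one. $\square$
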